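\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{satz}{Theorem}[section]
\newtheorem{lem}[satz]{Lemma}
\newtheorem{rem}[satz]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mix}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\LARGE\textbf{Optimal comparison of spectral densities of dependent\\[2mm] time series with unequal sample sizes}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider testing the equality of the spectral densities of two stationary Gaussian time series of lengths $n_1\le n_2$ whose mutual dependence is unknown and need not be stationary. For jointly Gaussian series with mean squared canonical correlation at most $\rho^2$ and Sobolev smoothness $s>0$, the minimax separation rate is the rate for independent series plus $(\rho^2/n_2)^{s/(2s+1)}$. If this term dominates and $s>1/2$ or $\rho\le1/2$, we determine the detection boundary exactly. It does not depend on the length of the shorter series, and its constant is the value of a Fourier extremal problem. A single test keeps its level under every jointly Gaussian dependence, attains the optimal rate for all $\rho$, and attains the rate of the independent case if the series are linked through an unknown calendar. Without joint Gaussianity the boundary is governed by $\sqrt{n_1n_2}$ instead.
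\end{abstract}

\section{Introduction}
Whether two time series have the same second order structure is a basic question in econometrics, signal processing and neuroscience. It is usually treated by comparing spectral densities, and there is a large literature for series of equal length which are independent or jointly stationary [see Coates and Diggle (1986), Eichler (2008), Dette and Paparoditis (2009), Dette et al.\ (2011) and Jentsch and Pauly (2015)]. Records of different lengths $n_1\le n_2$ were studied by Caiado et al.\ (2009), Jentsch and Pauly (2012) and Decowski and Li (2015). Recently Nadin et al.\ (2026) constructed a test which detects $L_2$-differences of the optimal order $n_1^{-2s/(4s+1)}$ for H\"older smoothness $s\ge1/2$. Their result requires independent series.

Records of different length often cover the same period, as monthly interest rates and daily returns do, and then they are neither independent nor jointly stationary. This situation was considered by Preu{\ss} and Hildebrandt (2013), whose paper is our starting point. They let the $t$th innovation of the short series be correlated with an innovation of the long series near time $tn_2/n_1$, and they estimated the $L_2$-distance by sums of periodograms. Dependence of this kind is delicate: even within that model the estimator can be inconsistent [see Remark \ref{remPH}]. To our knowledge it is not known which differences can be detected when the dependence is unspecified. For i.i.d.\ samples with a hidden pairing, the preprint arXiv:2612.23593 shows that the separation rate in a kernel mean distance remains parametric. In the nonparametric problem, as we shall see, dependence changes the rate.

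Our aim is to find the smallest $L_2$-distance at which the hypothesis
\begin{equation}\label{null}
\mathrm H_0:\quad f=g
\end{equation}
of equal spectral densities can be rejected reliably. For smoothness $s>1/2$ its order is as follows.
\begin{center}
\begin{tabular}{l|l}
dependence between the series & separation rate\\ \hline
none, or through an unknown calendar & $n_1^{-2s/(4s+1)}$\\
jointly Gaussian, of strength $\rho$ & $n_1^{-2s/(4s+1)}+(\rho^2/n_2)^{s/(2s+1)}$\\
arbitrary & $n_1^{-2s/(4s+1)}+(n_1n_2)^{-s/(4s+2)}$
\end{tabular}
\end{center}
The main result is the second line together with its exact constant [see Theorems \ref{rate} and \ref{sharp}]. For fixed $\rho>0$ one pays the testing rate in the short series and the estimation rate in the long one. The reason is that a difference of spectra can be exchanged for a Gaussian cross-covariance with almost no change in the distribution of the data. The results also give the optimal accuracy for estimating the distance itself, as needed for precise hypotheses and for clustering [see Remark \ref{remest}].

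\section{The test statistic}
We write $f(\lambda)=\sum_{h\in\Z}\gamma_f(h)e^{ih\lambda}$, so that standard white noise has $f\equiv1$, and we put $\|f\|^2=\sum_h\gamma_f(h)^2$ and $\Gamma_n(f)=(\gamma_f(t-u))_{t,u=1}^n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Fix $s,L,M>0$ and let
\[
\F=\Big\{f \text{ even}:\ 0\le f\le M,\ \sum_{h\in\Z}|h|^{2s}\gamma_f(h)^2\le L^2\Big\}.
\]
For $4\le n_1\le n_2$ and $f,g\in\F$ we observe
\[
X\sim N(0,\Gamma_{n_1}(f)),\qquad Y\sim N(0,\Gamma_{n_2}(g)).
\]
Let $\A$ be the class of all joint laws with such marginals. For $\rho\in[0,1]$ let $\G_\rho$ consist of the jointly Gaussian ones for which
\[
\E XY^T=\Gamma_{n_1}(f)^{1/2}\,\Omega\,\Gamma_{n_2}(g)^{1/2}\quad\text{with}\quad\|\Omega\|\le1,\quad\|\Omega\|_F^2\le\rho^2n_1 .
\]
Thus the mean of the squared canonical correlations is at most $\rho^2$. The class $\G_0$ describes independent series and $\G_1$ all jointly Gaussian ones. Fix $\alpha\in(0,1/2)$. For a class $\mathcal C$ let $\eps^*(\mathcal C)$ be the infimum of all $\eps$ for which some test has level $\alpha$ at all laws in $\mathcal C$ with $f=g$, and power at least $1-\alpha$ at all laws in $\mathcal C$ with $\|f-g\|\ge\eps$. Limits are taken as $n_1\to\infty$, and $n_2$ and $\rho$ may vary arbitrarily with $n_1$.

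For $x\in\R^m$ let $\hat\gamma_x(h)=m^{-1}\sum_{t=1}^{m-|h|}x_tx_{t+|h|}$, and let $x^-$ and $x^+$ be the first and the second block of $\lfloor m/2\rfloor$ entries of $x$. For even weights $w=(w_h)_{h\in\Z}$ put $\langle\xi,\eta\rangle_w=\sum_hw_h\xi_h\eta_h$ and $W(\lambda)=\sum_hw_he^{ih\lambda}$, and define
\begin{equation}\label{stat}
T_w(X,Y)=\langle\hat\gamma_{X^-},\hat\gamma_{X^+}\rangle_w+\langle\hat\gamma_{Y^-},\hat\gamma_{Y^+}\rangle_w-\tfrac12\langle\hat\gamma_{X^-}+\hat\gamma_{X^+},\hat\gamma_{Y^-}+\hat\gamma_{Y^+}\rangle_w .
\end{equation}
Sample splitting is a classical device for quadratic functionals [see Bickel and Ritov (1988)]. It does not remove the bias which the dependence between $X$ and $Y$ causes in the last term. However, if $W\ge0$, every Gaussian dependence can only decrease the mean of \eqref{stat}. We therefore use the Fej\'er weights $w_h=(1-|h|/K)_+$ and denote the resulting statistic by $T_K$. Put
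\[
K_0=\min\{n_1,n_1^{2/(4s+1)}\},\qquad r_\rho=K_0^{-s}+(\rho^2/n_2)^{s/(2s+1)},
\]
so that $r_0=K_0^{-s}$, and reject \eqref{null} if
\begin{equation}\label{test}
\max_{K\in\{1,2,4,\dots\},\ K\le K_0}\ \max\{T_K(X^-,Y^+),\,T_K(X^+,Y^-)\}>c_1r_0^2 .
\end{equation}

\begin{satz}\label{rate}
There are constants $c_0,c_1,c_2>0$, depending only on $s,L,M,\alpha$, such that the following holds.

(a) The test \eqref{test} has level $\alpha$ on $\G_1$. For every $\rho\in[0,1]$ it has power at least $1-\alpha$ at all laws in $\G_\rho$ with $\|f-g\|\ge c_2r_\rho$.

(b) If $n_1$ is sufficiently large, then $\eps^*(\G_\rho)\ge c_0r_\rho$ for all $n_2\ge n_1$ and $\rho\in[0,1]$.
\end{satz}

For $s\ge1/4$, dependence thus leaves the rate unchanged exactly if $n_2$ is at least of order $\rho^2n_1^{1+1/(4s+1)}$.

The same test does better when the dependence respects the order of time. We say that $X$ and $Y$ are \textit{linked through a calendar} if
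\[
X_t=\sum_{l\in\Z}\psi^{(1)}_lZ^{(1)}_{t-l},\qquad Y_t=\sum_{l\in\Z}\psi^{(2)}_lZ^{(2)}_{t-l},
\]
where $Z^{(1)},Z^{(2)}$ are jointly Gaussian standard white noises whose covariances $c_{tu}=\E Z^{(1)}_tZ^{(2)}_u$ satisfy
\begin{equation}\label{nocross}
c_{tu}c_{t'u'}=0\qquad\text{whenever } t<t' \text{ and } u>u' .
\end{equation}
This includes the model of Preu{\ss} and Hildebrandt (2013). It also allows irregular trading days, time-varying correlations, and a monthly innovation which is correlated with all daily innovations of its month. The numbers $c_{tu}$ are unknown.

\begin{satz}\label{calendar}
Let $X$ and $Y$ be linked through a calendar, with $f,g\in\F$ and $\sum_l|l|^{\min(2s,1)}(\psi_l^{(j)})^2\le L_1$ for $j=1,2$. Then the test \eqref{test} has power at least $1-\alpha$ whenever $\|f-g\|\ge c_3r_0$, where $c_3$ depends only on $s,L,L_1,M,\alpha$.
\end{satz}

\begin{rem}\label{remPH}
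{\rm Preu{\ss} and Hildebrandt (2013) handle the cross term by pairing periodograms at adjacent Fourier frequencies $\lambda_k=2\pi k/n_1$, through $\hat D_{12}=n_1^{-1}\sum_{k=1}^{\lfloor n_1/2\rfloor-1}I_1(\lambda_k)I_2(\lambda_{k+1})$. This can fail in their model. Take standard white noises with $n_1=n$ and $n_2=n+2$, so that $X_t$ has correlation $\rho>0$ with $Y_{\tau(t)}$, where $\tau(t)=t+\lfloor2t/n\rfloor$. The Gaussian fourth moment formula gives, uniformly in $k$,
\[
(2\pi)^2\,\E I_1(\lambda_k)I_2(\lambda_{k+1})\ge1+\frac{\rho^2}{n_1n_2}\Big|\sum_{t=1}^ne^{i\lambda_{k+1}\tau(t)-i\lambda_kt}\Big|^2=1+\frac{\rho^2}{\pi^2}|1-e^{i\lambda_k}|^2+O(1/n).
\]
Hence $\liminf\E\hat D_{12}\ge(1+2\rho^2/\pi^2)D_{12}$, where $D_{12}=1/(8\pi^2)$ is the intended limit. Since $\hat D_{12}$ has bounded second moments, it does not converge to $D_{12}$ in probability. So Theorem 2.1 of that paper, as stated in arXiv:1207.5659, needs an additional assumption.}
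\end{rem}

\begin{rem}\label{remest}
{\rm Take $w_h=1\{|h|\le K\}$ with $K\asymp r_\rho^{-1/s}$. Lemmas \ref{mom} and \ref{dec} show that $\E\big|T_w-\|f-g\|^2\big|=O(r_\rho^2+r_\rho\|f-g\|)$ uniformly on $\G_\rho$. Therefore $\max(T_w,0)^{1/2}$ estimates $\|f-g\|$ with error $O_P(r_\rho)$, and by Theorem \ref{rate}(b) this order cannot be improved uniformly. This yields confidence intervals, tests of precise hypotheses such as $\|f-g\|\ge\eps$, and a dissimilarity measure for clustering.}
\end{rem}

\section{The exact detection boundary}
Let $\beta=2s/(2s+1)$. Let $\mathcal E$ be the space of even real functions in $C_c^\infty(\R)$ and $\mathcal E_+$ the cone of nonnegative ones. With $\hat q(t)=\int q(x)e^{itx}dx$ define
\begin{equation}\label{Bs}
\nu(q)=\frac1{2\pi}\int\max(\hat q(t),0)\,dt,\qquad
B_s=\sup_{0\ne q\in\mathcal E_+}\frac{\int q(x)\,dx}{\nu(q)^\beta\big(\int|x|^{2s}q(x)\,dx\big)^{1-\beta}} .
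\end{equation}
If $\nu(q)$ is replaced by $\sup q$, the supremum is approached by indicator functions of symmetric intervals and equals
\[
A_s=2(s+1/2)^{1/(2s+1)} .
\]
Since $\sup q\le(2\pi)^{-1}\int|\hat q|=2\nu(q)-q(0)$, we have $0<B_s\le2^\beta A_s$. We can now state the main theorem.

\begin{satz}\label{sharp}
Suppose that $(\rho^2/n_2)^{s/(2s+1)}/r_0\to\infty$, and that $s>1/2$ or $\rho\le1/2$. Then
\[
\eps^*(\G_\rho)^2=(1+o(1))\,B_s\,(4L^2)^{1-\beta}\Big(\frac{2M^2\rho^2}{n_2}\Big)^{\beta}.
\]
\end{satz}

The first condition holds in particular if $n_2/n_1$ is bounded and $\rho>0$ is fixed. The right-hand side contains neither $\alpha$ nor $n_1$. Hence the transition is sharp, and extending the short series to length $n_2$ would not even improve the constant. The next result shows that this is a consequence of joint Gaussianity.

\begin{satz}\label{arb}
Let $s>1/2$. Then $\eps^*(\A)\asymp r_0+(n_1n_2)^{-s/(4s+2)}$. If $(n_1n_2)^{-s/(4s+2)}/r_0\to\infty$, then
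\[
\eps^*(\A)^2=(1+o(1))\,A_s\,(4L^2)^{1-\beta}\Big(\frac{4M^2}{\sqrt{n_1n_2}}\Big)^{\beta}.
\]
\end{satz}

\begin{rem}
{\rm Our tests use $s,L,M$, and those attaining the constant of Theorem \ref{sharp} also use $\rho$. The critical value in \eqref{test} comes from a moment bound and will be conservative. We do not treat its practical calibration or non-Gaussian marginals. For $s\le1/2$ and $\rho>1/2$ we obtain the rate of $\eps^*(\G_\rho)$, but not its constant.}
\end{rem}

\section{Appendix: Technical details}
After dividing $f$, $g$ and $L$ by $M$ we may assume $M=1$. The symbol $\lesssim$ hides constants which do not depend on $n_1,n_2,\rho,K$ or on the law of the data. Put $a=\min(2s,1)$. We will use
\begin{equation}\label{elem}
n_1^{-a}\le r_0^2,\qquad K_0^{1/2}/n_1\le r_0^2,\qquad(\log n_1)/n_1=o(r_0^2).
\end{equation}

\begin{lem}\label{mom}
Let $x\in\R^m$ and $y\in\R^{m'}$ be centred and jointly Gaussian (possibly equal), each with covariance matrix at most $I$. Put $C=\E xy^T$, $\hat C(\lambda,\lambda')=\sum_{t,u}C_{tu}e^{i(t\lambda+u\lambda')}$, $\xi=\hat\gamma_x-\E\hat\gamma_x$ and $\eta=\hat\gamma_y-\E\hat\gamma_y$. For even $w\in\ell^2$,
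\begin{gather}
\E\langle\xi,\eta\rangle_w=\frac1{4\pi^2mm'}\int_{-\pi}^\pi\!\int_{-\pi}^\pi|\hat C(\lambda,\lambda')|^2\{W(\lambda+\lambda')+W(\lambda-\lambda')\}\,d\lambda\,d\lambda',\label{bias}\\
\Var\sum_hw_h\xi_h\le\frac2m\sum_hw_h^2,\qquad\Var\langle\xi,\eta\rangle_w\lesssim\frac1{mm'}\sum_hw_h^2.\label{var}
\end{gather}
\end{lem}

\noindent{\bf Proof:} Extend $C$ by zero. Then $mm'\,\E\xi_h\eta_h=\sum_{t,u}(C_{tu}C_{t+h,u+h}+C_{t,u+h}C_{t+h,u})$, and Parseval's identity gives \eqref{bias}. The first bound in \eqref{var} is the inequality $\Var x^TAx\le2\|A\|_F^2$ for $A=(w_{t-u}/m)_{t,u}$.

For the second bound let $\psi(\lambda)=\sum_hw_h\eta_h\cos h\lambda$ and $\hat x(\lambda)=\sum_tx_te^{it\lambda}$. The gradient of $\langle\xi,\eta\rangle_w$ in $x$ is $2\Gamma_m(\psi)x/m$, and $|\Gamma_m(\psi)x|^2\le(2\pi)^{-1}\int\psi^2|\hat x|^2$. As $\psi(\lambda)$ is a centred Gaussian quadratic form, $(\E\psi(\lambda)^4)^{1/2}\lesssim\Var\psi(\lambda)\le2\sum w_h^2/m'$. Moreover $(\E|\hat x(\lambda)|^4)^{1/2}\lesssim m$. By the Cauchy--Schwarz inequality the expected squared gradient is $\lesssim\sum w_h^2/(mm')$. The same holds for $y$. The joint covariance matrix is at most $2I$, so the Gaussian Poincar\'e inequality gives the claim. \hfill$\Box$

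\medskip
Let $m_j=\lfloor n_j/2\rfloor$. From now on $\xi$ and $\eta$ are the centred versions of $(\hat\gamma_{X^-}+\hat\gamma_{X^+})/2$ and $(\hat\gamma_{Y^-}+\hat\gamma_{Y^+})/2$, and
\[
d_h=(1-|h|/m_1)_+\gamma_f(h)-(1-|h|/m_2)_+\gamma_g(h),\qquad\|d\|^2=\sum_hd_h^2 .
\]

\begin{lem}\label{dec}
We have $\sum_h|h|^{2s}d_h^2\le4L^2$ and $\big|\|d\|^2-\|f-g\|^2\big|\lesssim r_0^2$. Suppose that $1\le K\lesssim K_0$, $|w_h|\lesssim1$, $\sum w_h^2\lesssim K$ and $\sup|W|\lesssim K$. Then under every law in $\A$
\[
T_w(X,Y)=\langle d,d\rangle_w-2\langle\xi,\eta\rangle_w+\Delta,\qquad\E\Delta^2\lesssim\|d\|^2/n_1+(K/K_0)r_0^4 .
\]
On $\G_1$ the same holds with $\langle\xi,\eta\rangle_w$ replaced by its expectation.
\end{lem}

\noindent{\bf Proof:} The first claim is the triangle inequality. The second follows from \eqref{elem}, since the difference is at most $4\sum_h\min(1,|h|/m_1)(\gamma_f(h)^2+\gamma_g(h)^2)\le8L^2m_1^{-a}$. With $\xi^\pm,\eta^\pm$ denoting the centred autocovariances of the halves, expansion of \eqref{stat} gives
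\[
\Delta=2\langle d,\xi-\eta\rangle_w+\langle\xi^-,\xi^+\rangle_w+\langle\eta^-,\eta^+\rangle_w .
\]
By \eqref{var} the first term has second moment $\lesssim\|d\|^2/n_1$, and the other two have variance $\lesssim K/n_1^2\le(K/K_0)r_0^4$. The cross-covariance of $X^-$ and $X^+$ has squared Frobenius norm at most $\sum_{h\ge1}\min(h,m_1)\gamma_f(h)^2\le L^2m_1^{1-a}$. So \eqref{bias} gives $|\E\langle\xi^-,\xi^+\rangle_w|\lesssim Kn_1^{-1-a}\le(K/K_0)r_0^2$, and likewise for $Y$. On $\G_1$ we apply \eqref{var} also to the four pairs $(X^\pm,Y^\pm)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{rate}(a):} We apply Lemma \ref{dec} to $(X^-,Y^+)$ and $(X^+,Y^-)$; halving the lengths affects only constants. The Fej\'er weights have $0\le W\le K$. If $C$ is the cross-covariance of the pair considered, \eqref{bias} yields
\begin{equation}\label{fejer}
0\le\E\langle\xi,\eta\rangle_w\lesssim K\|C\|_F^2/(n_1n_2).
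\end{equation}
Under \eqref{null} we thus have $T_K\le O(r_0^2)+\Delta$ with $\E\Delta^2\lesssim r_0^2/n_1+(K/K_0)r_0^4$. By \eqref{elem} these bounds sum to $O(r_0^4)$ over the dyadic $K\le K_0$. Markov's inequality gives the level if $c_1$ is large.

On $\G_\rho$ we have $\|C\|_F^2\le\rho^2n_1$. Also $\langle d,d\rangle_w\ge\frac12\sum_{|h|\le K/2}d_h^2\ge\frac12\|d\|^2-O(K^{-2s})$. For the largest dyadic $K\le\min\{K_0,(n_2/\rho^2)^{1/(2s+1)}\}$ we obtain
\[
T_K\ge\tfrac12\|f-g\|^2-O(r_\rho^2)+\Delta,\qquad\E\Delta^2\lesssim r_0^2\|f-g\|^2+r_0^4 .
\]
This gives the power if $c_2$ is large. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{rate}(b):} We first show $\eps^*(\G_0)\gtrsim r_0$ by the standard method of Ingster (1993). Let $g\equiv1/2$. For $s\le1/4$ and small $c>0$, the density $f=1/2+cn_1^{-s}\cos n_1\lambda$ belongs to $\F$ and has $\Gamma_{n_1}(f)=\Gamma_{n_1}(g)$.

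For $s>1/4$ let $K=\lfloor K_0\rfloor$, $\delta=cK^{-s-1/2}$ and $f=(1+\theta)/2$, where $\theta=2\delta\sum_{h=1}^K\zeta_h\cos h\lambda$ with independent random signs $\zeta_h$. We condition on the event $\|\theta\|_\infty\le K^{-s}\log K$, whose probability tends to one. Then $f\in\F$ and $\|f-g\|\asymp cr_0$. If $\theta'$ is an independent copy, the second moment of the likelihood ratio with respect to $f=g$ is
\[
\E\det\big(I-\Gamma_{n_1}(\theta)\Gamma_{n_1}(\theta')\big)^{-1/2}=\E\exp\Big\{\delta^2\sum_{h=1}^K(n_1-h)\zeta_h\zeta_h'+O(n_1K^{-4s}\log^4K)\Big\}\le e^{c^4/2}+o(1).
\]
For small $c$ this excludes a test with both errors at most $\alpha$.

Now consider any sequence of $(n_1,n_2,\rho)$ with $n_1\to\infty$. Along a subsequence, $r_\rho/r_0$ is bounded or tends to infinity. In the first case we use $\G_0\subset\G_\rho$. In the second case we apply Theorem \ref{sharp}, proved below, to $\G_{\rho/2}\subset\G_\rho$. Hence $\eps^*(\G_\rho)/r_\rho$ cannot tend to zero. \hfill$\Box$

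\medskip
\noindent{\bf Proof of Theorem \ref{calendar}:} By \eqref{nocross}, the matrix $c=(c_{tu})$ vanishes on $\{t\le m_1,u>m_2\}$ or on $\{t>m_1,u\le m_2\}$. The cases are symmetric, so assume the first. Write $X^-=\Psi_1Z^{(1)}$ and $Y^+=\Psi_2Z^{(2)}$, and let $\Pi_1$ and $\Pi_2$ be the coordinate projections onto $\{t>m_1\}$ and $\{u\le m_2\}$. Then $c=\Pi_1c+(I-\Pi_1)c\Pi_2$, and $c,\Psi_1,\Psi_2$ have operator norm at most one. Hence $C=\Psi_1c\Psi_2^T$ satisfies
\[
\|C\|_F\le\|\Psi_1\Pi_1\|_F+\|\Psi_2\Pi_2\|_F,\qquad\|\Psi_j\Pi_j\|_F^2\le\sum_l\min(|l|,m_j)(\psi_l^{(j)})^2\le L_1n_2^{1-a}.
\]
The bound in \eqref{fejer} is therefore $\lesssim n_2^{-a}\le r_0^2$ for all $K\le K_0$. We conclude as in Theorem \ref{rate}(a), using the largest dyadic $K\le K_0$. \hfill$\Box$

\medskip
In the proofs of Theorems \ref{sharp} and \ref{arb} we put $v=2\rho^2/n_2$ and $v=4/\sqrt{n_1n_2}$, respectively, and
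\begin{equation}\label{scale}
K=(4L^2/v)^{1/(2s+1)},\qquad\eps_n^2=vK=4L^2K^{-2s}=(4L^2)^{1-\beta}v^\beta .
\end{equation}
Then $K\to\infty$. The divergence assumption of each theorem says that $r_0=o(\eps_n)$, or equivalently $K=o(K_0)$.

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}, upper bound:} We construct the weights by duality. By \eqref{Bs} and the inequality of the weighted arithmetic and geometric means,
\[
\ell(q):=\int\big(1-(1-\beta)B_s|x|^{2s}\big)q(x)\,dx\le\beta B_s\nu(q)\qquad(q\in\mathcal E_+).
\]
The functional $q\mapsto\inf_{q'\in\mathcal E_+}\{\beta B_s\nu(q+q')-\ell(q')\}$ is sublinear on $\mathcal E$, and it is finite because it is at least $-\beta B_s\nu(-q)$. By the Hahn--Banach theorem it dominates a linear functional $\Lambda$. Then $\Lambda\le\beta B_s\nu$ on $\mathcal E$ and $\Lambda\ge\ell$ on $\mathcal E_+$. We regard $\Lambda$ as a functional of $\hat q$ and extend it to $L^1(\R)$ with the same upper bound. This gives $\Lambda(q)=(2\pi)^{-1}\int\omega\hat q$ for an even function $\omega$ with $0\le\omega\le\beta B_s$.

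Fix $\delta>0$. Let $\chi\in\mathcal E_+$ be a probability density with $\hat\chi\ge0$. If its support is small enough, then for all $x$
\[
w(x):=\frac1{2\pi}\int\omega(t)\hat\chi(t)\cos(tx)\,dt=\Lambda\Big(\frac{\chi(\cdot-x)+\chi(\cdot+x)}2\Big)\ge1-\delta-\big((1-\beta)B_s+\delta\big)|x|^{2s}.
\]
The weights $w_h=w(h/K)$ are the Fourier coefficients of $W(\lambda)=K\sum_{j\in\Z}(\omega\hat\chi)(K(\lambda+2\pi j))$, so
\[
0\le W\le(\beta B_s+o(1))K,\qquad W(\lambda)\lesssim K\big(1+K\dist(\lambda,2\pi\Z)\big)^{-2}.
\]
Thus Lemma \ref{dec} applies, and $\langle d,d\rangle_w\ge(1-\delta)\|d\|^2-((1-\beta)B_s+\delta)\eps_n^2$.

Next we apply \eqref{bias} to the four pairs $(X^\pm,Y^\pm)$, for which the sum of the $\|C\|_F^2$ is at most $\rho^2n_1$. Fix a large $z$. If $\dist(\lambda,\pi\Z)>z/K$, one of the numbers $\lambda\pm\lambda'$ has distance more than $z/K$ from $2\pi\Z$. The braces in \eqref{bias} are then at most $(\beta B_s+o(1)+O(z^{-2}))K$. The remaining $\lambda$ have measure $O(z/K)$, and $(2\pi)^{-1}\int|\hat C(\lambda,\lambda')|^2d\lambda'\le m_1\|C\|^2\le m_1$. So they contribute $O(z/n_2)=o(\eps_n^2)$. Since $z$ is arbitrary,
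\[
0\le2\,\E\langle\xi,\eta\rangle_w\le(\beta B_s+o(1))\eps_n^2 .
\]
Lemma \ref{dec} now shows, uniformly on $\G_\rho$, that $T_w\le o_P(\eps_n^2)$ under \eqref{null}, and that in general
\[
T_w\ge(1-\delta)\|f-g\|^2-(B_s+\delta)\eps_n^2-o_P(\|f-g\|^2+\eps_n^2).
\]
We reject if $T_w>\delta\eps_n^2$. As $\delta$ is arbitrary, $\limsup\eps^*(\G_\rho)^2/\eps_n^2\le B_s$. \hfill$\Box$

\medskip
The lower bound rests on two comparison lemmas. Their proofs use Gaussian interpolation and Stein kernels [see Nourdin and Peccati (2012) for these techniques]. For a random symmetric matrix $\Xi$ let $\Mix(\Xi)$ be the mixture of the laws $N(0,I+\Xi)$. If $I+\Xi$ is not positive semidefinite, $N(0,I+\Xi)$ is read as the point mass at zero.

\begin{lem}\label{exchange}
Let $\Xi_0,\Xi_1$ be independent Gaussian symmetric $n\times n$ matrices with common mean $A$ and $\E\|\Xi_i-A\|_F^2\le n$. Suppose that $\Var z^T\Xi_0z=\Var z^T\Xi_1z$ for all $z\in\R^n$. Let $\Xi_t=A+\sqrt{1-t}(\Xi_0-A)+\sqrt t(\Xi_1-A)$ and $\kappa\in(0,1/2)$. Then
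\[
\TV(\Mix(\Xi_0),\Mix(\Xi_1))\le c_\kappa n^4\sup_{0\le t\le1}\mathbb P(\|\Xi_t\|>1-2\kappa).
\]
\end{lem}

\noindent{\bf Proof:} Write $\Xi_i=A+\sum_j\zeta_{ij}B_{ij}$ with independent standard normal $\zeta_{ij}$. Let $\mathcal L_i=\sum_j\partial^2_{B_{ij}}$, where $\partial_B$ is the derivative in direction $B$. For a test $\varphi$ and a symmetric $S$ with $\|S\|<1$, let $\Phi(S)$ be the mean of $\varphi$ under $N(0,I+S)$. The operator $\mathcal L_i$ multiplies the characteristic function $\exp(-z^T(I+S)z/2)$ by $\frac14\Var z^T\Xi_iz$. Fourier inversion therefore gives
\begin{equation}\label{pde}
\mathcal L_0\Phi=\mathcal L_1\Phi\qquad\text{on }\{\|S\|<1\}.
\end{equation}

Choose $k=O_\kappa(\log 2n)$ with $n((1-2\kappa)/(1-\kappa))^{2k}\le1/4$. Let $\chi(S)=\chi_0(\tr\{(S/(1-\kappa))^{2k}\})$, where $\chi_0:\R\to[0,1]$ is smooth, equals one on $(-\infty,1/2]$ and vanishes on $[1,\infty)$. Then $\chi=1$ near $\{\|S\|\le1-2\kappa\}$ and $\chi=0$ on $\{\|S\|\ge1-\kappa\}$. On the support of $\chi$ we have, with constants depending on $\kappa$,
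\[
|\partial_B\chi|\lesssim kn\|B\|_F,\qquad|\partial_B^2\chi|\lesssim k^2n^2\|B\|_F^2,\qquad|\partial_B\Phi|\lesssim\|B\|_F .
\]
The last bound holds because $|\partial_B\Phi|^2$ is at most the Fisher information in direction $B$. By \eqref{pde} and the product rule, $|(\mathcal L_1-\mathcal L_0)(\chi\Phi)(S)|\lesssim n^4\,1\{\|S\|>1-2\kappa\}$. Gaussian integration by parts gives
\[
\frac d{dt}\E(\chi\Phi)(\Xi_t)=\frac12\E(\mathcal L_1-\mathcal L_0)(\chi\Phi)(\Xi_t).
\]
Finally, $\E(\chi\Phi)(\Xi_i)$ differs from the mean of $\varphi$ under $\Mix(\Xi_i)$ by at most $\mathbb P(\|\Xi_i\|>1-2\kappa)$. \hfill$\Box$

\begin{lem}\label{rotate}
Divide $\R^n$ into blocks of size $b$. Let $\kappa I\le\Sigma^0,\Sigma^1\le2I$ have blocks $\Sigma^i_{jl}$ with $\tr\Sigma^0_{jj}=\tr\Sigma^1_{jj}$ for all $j$, and put $F^i=(\|\Sigma^i_{jl}\|_F^2)_{j,l}$. Let $O$ be block diagonal with independent Haar distributed orthogonal blocks, and let $\bar P_i$ be the mixture of the laws $N(0,O\Sigma^iO^T)$. Then
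\[
\TV(\bar P_0,\bar P_1)\le c_\kappa b^{-1}\big(\sqrt n+\|F^0-F^1\|_F\big).
\]
\end{lem}

\noindent{\bf Proof:} We may assume $\sqrt n\le b$. Write an $N(0,\Sigma^i)$ vector as $Z^i+\sqrt{\kappa/2}\,\zeta$, where $Z^i\sim N(0,\tilde\Sigma^i)$, $\tilde\Sigma^i=\Sigma^i-\kappa I/2$, $\zeta$ is standard normal, and $Z^0,Z^1,\zeta$ are independent. Let $y^i=(|Z_j^i|^2)_j$ be the vector of squared block norms. Given $Z^i$, the squared block norms of $Z^i+\sqrt{\kappa/2}\,\zeta$ are independent scaled noncentral chi-squared variables. That is, they are distributed as $\frac\kappa2\chi^2_{b+2J_j}$, with independent Poisson variables $J_j$ of means $y_j^i/\kappa$. After the rotation only these norms matter. So the mean of a test under $\bar P_i$ is $\E h_0(y^i/\kappa)$. Here $h_0(x)=\E\phi(J)$ for independent $J_j\sim\text{Poisson}(x_j)$, and $\phi$ is a $[0,1]$-valued function which does not depend on $i$.

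The first and second derivatives of $h_0$ are the inner products of $\phi(J)$ with
\[
\frac{J_j-x_j}{x_j},\qquad\frac{(J_j-x_j)(J_l-x_l)}{x_jx_l}\ \ (j<l),\qquad\frac{(J_j-x_j)^2-J_j}{x_j^2}.
\]
These variables are orthogonal, with squared norms $1/x_j$, $1/(x_jx_l)$ and $2/x_j^2$. Bessel's inequality gives $|\nabla h_0|^2\le1/\min x_j$ and $\|\nabla^2h_0\|_F\le\sqrt2/\min x_j$. Choose a smooth $u\ge\kappa b/8$ on $\R$ with $u(y)=y$ for $y\ge\kappa b/4$, $|u'|\lesssim1$ and $|u''|\lesssim1/b$. Then $h(y)=h_0((u(y_j)/\kappa)_j)$ satisfies $\|\nabla^2h\|_F\lesssim1/b$ everywhere. Each $y_j^i$ has mean at least $\kappa b/2$ and variance at most $8b$. By Chebyshev's inequality, replacing $h_0(y^i/\kappa)$ by $h(y^i)$ changes the expectation by $O(n/b^2)=O(\sqrt n/b)$.

The vectors $y^0,y^1$ have a common mean $\bar y$. Put $\tau^i_{jl}=2(Z^i_j)^T\tilde\Sigma^i_{jl}Z^i_l$. Gaussian integration by parts gives $\E(y^i_j-\bar y_j)\psi(y^i)=\E\sum_l\tau^i_{jl}\partial_l\psi(y^i)$ for smooth $\psi$ with bounded gradient. For $y(t)=\bar y+\sqrt{1-t}(y^0-\bar y)+\sqrt t(y^1-\bar y)$ it follows that
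\[
\Big|\frac d{dt}\E h(y(t))\Big|=\frac12\Big|\E\sum_{j,l}(\tau^1_{jl}-\tau^0_{jl})\,\partial_j\partial_lh(y(t))\Big|\lesssim b^{-1}\E\|\tau^1-\tau^0\|_F .
\]
Since the traces agree, $\E(\tau^1-\tau^0)=2(F^1-F^0)$. The Poincar\'e inequality gives $\sum_{j,l}\Var\tau^i_{jl}\lesssim\|\tilde\Sigma^i\|_F^2\lesssim n$, and the claim follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}, lower bound:} Fix $\mu\in(1/2,1)$ and $0\ne q\in\mathcal E_+$. The ratio in \eqref{Bs} is invariant under dilation and under multiplication by constants, so we may assume $\nu(q)=\int|x|^{2s}q=1$. We construct two random laws which lie in $\G_\rho$ with probability tending to one. The first has $f=g$, the second has $\|f-g\|^2=(1+o_P(1))\mu^4\eps_n^2\int q$, and the total variation distance of the two mixtures tends to zero. Letting $\mu\to1$ and $\int q\to B_s$ then proves the theorem.

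\smallskip
\textit{Step 1: the spectral densities.} Let $p_h=\mu^2vq(h/K)/4$ and $\theta(\lambda)=\theta_0+2\sum_{h\ge1}\theta_h\cos h\lambda$, with independent $\theta_0\sim N(0,2p_0)$ and $\theta_h\sim N(0,p_h)$. The degree of $\theta$ is $O(K)=o(n_2)$, so there is an integer $N\ge n_2+\deg\theta$ with $N/n_2\to1$. We say that an event is \textit{very likely} if its complement has probability $O(N^{-k})$ for every $k$.

We have $\Var\theta(\lambda)\lesssim\eps_n^2\lesssim N^{-\beta}$. By Bernstein's inequality, $\|\theta\|_\infty$ is at most twice the maximum of $|\theta|$ on a grid of $O(K)$ points. So $\|\theta\|_\infty\le\delta$ is very likely for every fixed $\delta>0$. The law of large numbers and \eqref{scale} give
\[
\sum_{h\in\Z}|h|^{2s}\theta_{|h|}^2=(1+o_P(1))\mu^2L^2,\qquad4\|\theta\|^2=(1+o_P(1))\mu^2\eps_n^2\int q .
\]
We take $f=g=\mu(1+\theta)$ under the null hypothesis, and $f=\mu(1+\theta)$, $g=\mu(1-\theta)$ under the alternative. These functions belong to $\F$ with probability tending to one and have the required distance.

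We use a circulant embedding, as in Golubev et al.\ (2010). Let $\lambda_k=2\pi k/N$ and let $H$ be the orthogonal matrix $N^{-1/2}(\cos t\lambda_k+\sin t\lambda_k)_{t,k=1}^N$. Write $D(\theta)=\operatorname{diag}(\theta(\lambda_k))_{k=1}^N$. Since $\theta$ is even and $N\ge n_2+\deg\theta$, the leading $n_2\times n_2$ submatrix of $HD(\theta)H^T$ is $\Gamma_{n_2}(\theta)$. With an independent copy $\theta'$ of $\theta$ define
\[
D_t=\begin{pmatrix}D(\sqrt{1-t}\,\theta+\sqrt t\,\theta')&0\\0&D(\sqrt{1-t}\,\theta-\sqrt t\,\theta')\end{pmatrix},\qquad0\le t\le1 .
\]
For an $N\times N$ matrix $C$ write $[C]=\left(\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right)$. Given $(Z_1,Z_2)\sim N(0,I+D_i+[C])$, let $X$ and $Y$ consist of the first $n_1$ and $n_2$ entries of $\sqrt\mu HZ_1$ and $\sqrt\mu HZ_2$. Then $(X,Y)$ has exactly the marginals of the null hypothesis for $i=0$, and those of the alternative for $i=1$. It remains to choose $C$ under each hypothesis.

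\smallskip
\textit{Step 2: the exchange identity.} By Poisson summation,
\begin{equation}\label{poisson}
P(\lambda):=\sum_{h\in\Z}p_he^{ih\lambda}=\frac{\mu^2vK}4\sum_{j\in\Z}\hat q(K(\lambda+2\pi j)).
\end{equation}
The vector $(\theta(\lambda_k))_k$ has covariance matrix $\Theta_{kl}=P(\lambda_k-\lambda_l)+P(\lambda_k+\lambda_l)$. Define $S^1$ and $S^0$ by the same formula with $P$ replaced by its positive and its negative part, and put $S^t=(1-t)S^0+tS^1=S^0+t\Theta$. These symmetric matrices have nonnegative entries of order $O(\eps_n^2)$. By \eqref{poisson} the row sums of $S^1$ and $S^0$ are at most
\[
\frac{\mu^2vK}2\sum_{l\in\Z}\hat q_\pm(2\pi Kl/N)=\mu^2\rho^2\Big(\frac1{2\pi}\int\hat q_\pm+o(1)\Big).
\]
Here $(2\pi)^{-1}\int\hat q_+=1$ and $(2\pi)^{-1}\int\hat q_-=1-q(0)$. So all row sums are eventually at most $\bar\rho^2$, where $\bar\rho=\sqrt\mu\,\rho$.

For a symmetric matrix $S$ with nonnegative entries let $G(S)=[C]$, where the $C_{kl}\sim N(0,S_{kl})$ are independent of each other and of everything else. Let $z=(x,y)\in\R^{2N}$, $U=(x_k^2)_k$ and $V=(y_k^2)_k$. Then
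\begin{equation}\label{key}
\Var z^T(D_t+G(S^t))z=U^T\Theta U+V^T\Theta V+2(1-2t)U^T\Theta V+4U^T(S^0+t\Theta)V,
\end{equation}
and \textit{this does not depend on} $t$. The covariance of the Gaussian matrix $D_t+G(S^t)$ is affine in $t$, so these matrices have the laws of the interpolation in Lemma \ref{exchange}.

We also need Theorem 1.1 of Bandeira and van Handel (2016). It concerns a symmetric $n\times n$ matrix with independent centred Gaussian entries on and above the diagonal, whose variances are at most $\sigma_*^2$ and have row sums at most $\sigma^2$. For $0<\delta\le1/2$, its expected norm is at most $(1+\delta)\{2\sigma+6\sigma_*(\log n/\log(1+\delta))^{1/2}\}$. Together with Gaussian concentration this gives the following statement, uniformly over all $S$ with entries $O(N^{-\beta})$ and row sums at most $\sigma^2\le1$:
\begin{equation}\label{norm}
\|G(S)\|\le2\sigma+\delta\quad\text{is very likely for every fixed }\delta>0 .
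\end{equation}
Put $\kappa=(1-\sqrt\mu)/8$. By passing to subsequences we may treat $\rho\le1/2$ and $\rho>1/2$ separately.

\smallskip
\textit{Step 3: the case $\rho\le1/2$.} Here $2\bar\rho\le1-8\kappa$. By \eqref{key}, \eqref{norm} and Lemma \ref{exchange},
\[
\TV\big(\Mix(D_0+G(S^0)),\Mix(D_1+G(S^1))\big)\to0 .
\]
To check membership in $\G_\rho$, write $G(S^i)=[C]$ and let $H_1$ consist of the first $n_1$ rows of $H$. Then $\|\Omega\|_F\le\|H_1C\|_F/(1-\|\theta\|_\infty)$ and $\E\|H_1C\|_F^2\le\bar\rho^2n_1$. As a function of the underlying standard normal variables, $\|H_1C\|_F$ has Lipschitz constant $O(\eps_n)=o(\rho)$. Hence $\|\Omega\|_F^2\le\rho^2n_1$ with probability tending to one.

\smallskip
\textit{Step 4: the case $\rho>1/2$, $s>1/2$.} The factor $2$ in \eqref{norm} is now too large, and we replace most of $G(S^t)$ by a randomly rotated matrix of norm at most $\bar\rho$. Note that $\bar\rho+4\kappa\le\rho$. Since $K\asymp n_2^{1/(2s+1)}=o(\sqrt{n_2})$, we can take $N=mb$ with integers $m,b$ such that $K/m\to0$ and $m/\sqrt N\to0$.

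Divide $\{1,\dots,N\}$ into $m$ consecutive blocks. Let $\bar S^i$ be constant on each $b\times b$ block and equal there to the minimum of $S^i$, and put $\bar S^t=(1-t)\bar S^0+t\bar S^1$. Within a block, $\lambda_k\pm\lambda_l$ varies by at most $4\pi/m=o(1/K)$. By \eqref{poisson}, $|P'(\lambda)|\lesssim vK^2(1+K\dist(\lambda,2\pi\Z))^{-2}$. Hence the row sums of $S^t-\bar S^t$ are $O(vKN/m)=o(1)$.

Fix an integer $R>16/\kappa^2$, put $t_k=k/R$, and let
\[
Q_k=(1-t_{k+1})\bar S^0+t_k\bar S^1,\qquad k=0,\dots,R-1 .
\]
Denote the value of $Q_k$ on block $(j,l)$ by $Q_k(j,l)$. The numbers $\lfloor b^2Q_k(j,l)/\bar\rho^2\rfloor$ have row and column sums at most $b$. So there is a zero-one matrix $E_k$ with exactly this many ones in block $(j,l)$ and with at most one nonzero entry in each row and column. Put $A_k=O[\bar\rho E_k]O^T$, where $O$ is as in Lemma \ref{rotate} with $2m$ blocks and is independent of everything else. Then $\|A_k\|\le\bar\rho$. Define
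\[
\Xi_{k,t}=A_k+D_t+G(S^t-Q_k),\qquad t_k\le t\le t_{k+1}.
\]
The matrix $S^t-Q_k=(S^t-\bar S^t)+(t_{k+1}-t)\bar S^0+(t-t_k)\bar S^1$ has nonnegative entries and row sums at most $1/R+o(1)$. By \eqref{norm} it is very likely that $\|D_t\|+\|G(S^t-Q_k)\|\le\kappa$, and then $\|\Xi_{k,t}\|\le\rho-3\kappa$. Subtracting $Q_k$ from $S^t$ leaves \eqref{key} constant in $t$. Thus Lemma \ref{exchange}, applied conditionally on $A_k$, gives
\begin{equation}\label{along}
\TV\big(\Mix(\Xi_{k,t_k}),\Mix(\Xi_{k,t_{k+1}})\big)\to0 .
\end{equation}

Now let $k\le R-2$ and $t=t_{k+1}$. The matrices $I+\Xi_{k,t}$ and $I+\Xi_{k+1,t}$ are distributed as $O\Sigma^0O^T+\Sigma^*$ and $O\Sigma^1O^T+\Sigma^*$, where
\begin{gather*}
\Sigma^0=(1-\kappa)I+[\bar\rho E_k]+G(\bar S^1/R),\qquad\Sigma^1=(1-\kappa)I+[\bar\rho E_{k+1}]+G(\bar S^0/R),\\
\Sigma^*=\kappa I+D_t+G(S^t-\bar S^t)
\end{gather*}
and $O$ are independent. Here we used that the law of $G(\bar S^i/R)$ is invariant under conjugation by $O$. It is very likely that $\kappa I\le\Sigma^0,\Sigma^1\le2I$ and $\Sigma^*\ge0$. On this event, adding $\Sigma^*$ amounts to adding independent noise, which cannot increase the total variation distance.

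We apply Lemma \ref{rotate} conditionally on $\Sigma^0,\Sigma^1$, whose diagonal blocks coincide. For both matrices, block $(j,l)$ of the upper right quarter has expected squared Frobenius norm $b^2\bar S^t(j,l)+O(1)$, where the error comes from rounding. If the Gaussian entries of this block have variance $\sigma_{jl}^2\le1$ and its deterministic part is $B_{jl}$, the squared norm has variance $4\sigma_{jl}^2\|B_{jl}\|_F^2+2b^2\sigma_{jl}^4$. These variances sum to $O(N)$. Hence $\E\|F^0-F^1\|_F\lesssim m+\sqrt N=o(b)$, and
\begin{equation}\label{switch}
\TV\big(\Mix(\Xi_{k,t_{k+1}}),\Mix(\Xi_{k+1,t_{k+1}})\big)\to0 .
\end{equation}
As $R$ is fixed, \eqref{along} and \eqref{switch} give $\TV(\Mix(\Xi_{0,0}),\Mix(\Xi_{R-1,1}))\to0$. These two matrices have the form $D_i+[C]$ of Step 1, and it is very likely that $\|C\|\le\rho-3\kappa$. With probability tending to one, all canonical correlations of $X$ and $Y$ are therefore at most $\rho$. This completes the proof. \hfill$\Box$

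\medskip
\noindent{\bf Proof of Theorem \ref{arb}, upper bounds:} For $h\ne0$, $\xi_h$ is a centred quadratic form in $X$ whose matrix has at most $4m_1$ nonzero entries, each equal to $1/(4m_1)$. So $\E\xi_h^2\le1/(2m_1)$, and similarly $\E\xi_0^2\le1/m_1$. The same holds for $\eta$ with $m_2$. For $w\ge0$ we have $|\langle\xi,\eta\rangle_w|^2\le\langle\xi,\xi\rangle_w\langle\eta,\eta\rangle_w$, and each factor involves only one series. For Fej\'er weights of width $K'\asymp\min(K,K_0)$ this gives $\E|\langle\xi,\eta\rangle_w|\lesssim vK'\lesssim\eps_n^2$. By Lemma \ref{dec}, rejecting when $T_{K'}(X,Y)$ exceeds a large multiple of $r_0^2+\eps_n^2$ shows that $\eps^*(\A)\lesssim r_0+\eps_n$.

If $r_0=o(\eps_n)$, take $w_h=(1-(1-\beta)A_s|h/K|^{2s})_+$. Since $(1-\beta)A_s=(A_s/2)^{-2s}$, we have $\sum w_h=(1+o(1))\beta A_sK$. By \eqref{var}, $\langle\xi,\xi\rangle_w$ has standard deviation $O(\sqrt K/n_1)$, so $\langle\xi,\xi\rangle_w\le(1+o_P(1))\beta A_sK/n_1$, and likewise for $\eta$. Hence
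\[
2|\langle\xi,\eta\rangle_w|\le(\beta A_s/2+o_P(1))\eps_n^2,\qquad\langle d,d\rangle_w\ge\|d\|^2-(1-\beta)A_s\eps_n^2 .
\]
Reject if $T_w>(\beta A_s/2+\delta)\eps_n^2$. By Lemma \ref{dec} both errors tend to zero uniformly when the alternative is $\|f-g\|^2\ge(A_s+2\delta)\eps_n^2$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{arb}, lower bounds:} We know that $\eps^*(\A)\ge\eps^*(\G_0)\gtrsim r_0$. It suffices to show that $\liminf\eps^*(\A)^2/\eps_n^2\ge A_s$, without any condition on $r_0/\eps_n$.

We use Theorems 1.1 and 1.2 of Golubev et al.\ (2010) [see Grama and Nussbaum (1998) for the H\"older case of the latter]. Consider spectral densities which are uniformly bounded away from zero and bounded in a periodic H\"older norm of order greater than $1/2$. For these, observing $N(0,\Gamma_n(f))$ is asymptotically equivalent in Le Cam's sense to observing $\log f(\lambda)\,d\lambda+2\sqrt{\pi/n}\,dB(\lambda)$ on $[-\pi,\pi]$, where $B$ is a Brownian motion.

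Fix $\mu\in(0,1)$ and $s'\in(1/2,\min(s,1))$. Let $k=\lfloor A_sK/2\rfloor$ and $\theta(\lambda)=2\sum_{h=1}^k\vartheta_h\cos h\lambda$. For $f=\mu e^\theta$ the white noise model reduces by sufficiency to $N(\vartheta,I_k/n)$. So for $j=1,2$ there are Markov kernels which map $N(\vartheta,I_k/n_j)$ to $N(0,\Gamma_{n_j}(\mu e^\theta))$ up to $o(1)$ in total variation, uniformly over all $\theta$ with $s'$-H\"older norm at most one.

Let $\vartheta\sim N(0,(v/4)I_k)$. Then $\|\theta\|_\infty=O_P(K^{-s}\sqrt{\log K})$, and the $s'$-H\"older norm of $\theta$ is $O(k^{s'}\|\theta\|_\infty)=o_P(1)$. Moreover $2\sum_hh^{2s}\vartheta_h^2=L^2+o_P(1)$ and $4\|\theta\|^2=(1+o_P(1))A_s\eps_n^2$. The Sobolev seminorm of $\theta^j$ is at most $(jk)^s\|\theta\|_\infty^{j-1}\|\theta\|$, so the nonlinear terms of $e^{\pm\theta}$ have total seminorm $o_P(1)$. Thus $\mu e^{\pm\theta}\in\F$ with probability tending to one, and $\|\mu e^\theta-\mu e^{-\theta}\|^2=(1+o_P(1))\mu^2A_s\eps_n^2$.

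Let $\zeta\sim N(0,I_k)$ be independent of $\vartheta$. The Gaussian pairs
\[
\big(\vartheta+\zeta/\sqrt{n_1},\ \vartheta-\zeta/\sqrt{n_2}\big)\qquad\text{and}\qquad\big(\vartheta+\zeta/\sqrt{n_1},\ -\vartheta+\zeta/\sqrt{n_2}\big)
\]
have the same law, because $v/4=1/\sqrt{n_1n_2}$ makes both cross-covariances vanish. We apply the two kernels separately to the two components. Given $\vartheta$, the marginals of the output are within $o(1)$ of those prescribed by $f=g=\mu e^\theta$ for the first pair, and by $f=\mu e^\theta$, $g=\mu e^{-\theta}$ for the second. Maximal coupling of each component makes the marginals exact and changes the joint law by $o(1)$. So, with probability tending to one, the conditional laws are within $o(1)$ of a null law and of an alternative in $\A$, while their mixtures coincide. No test can then have both errors at most $\alpha<1/2$. Letting $\mu\to1$ finishes the proof. \hfill$\Box$

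\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \textit{Ann. Probab.} 44, 2479--2506.

Bickel, P.~J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \textit{Sankhy\=a A} 50, 381--393.

Caiado, J., Crato, N. and Pe\~na, D. (2009). Comparison of times series with unequal length in the frequency domain. \textit{Comm. Statist. Simulation Comput.} 38, 527--540.

Coates, D.~S. and Diggle, P.~J. (1986). Tests for comparing two estimated spectral densities. \textit{J. Time Ser. Anal.} 7, 7--20.

Decowski, J. and Li, L. (2015). Wavelet-based tests for comparing two time series with unequal lengths. \textit{J. Time Ser. Anal.} 36, 189--208.

Dette, H., Kinsvater, T. and Vetter, M. (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. \textit{J. Time Ser. Anal.} 32, 447--461.

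Dette, H. and Paparoditis, E. (2009). Bootstrapping frequency domain tests in multivariate time series with an application to comparing spectral densities. \textit{J. R. Stat. Soc. B} 71, 831--857.

Eichler, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. \textit{J. Multivariate Anal.} 99, 968--1009.

Golubev, G.~K., Nussbaum, M. and Zhou, H.~H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \textit{Ann. Statist.} 38, 181--214.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \textit{Probab. Theory Related Fields} 111, 167--214.

Ingster, Yu.~I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. \textit{Math. Methods Statist.} 2.

Jentsch, C. and Pauly, M. (2012). A note on using periodogram-based distances for comparing spectral densities. \textit{Statist. Probab. Lett.} 82, 158--164.

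Jentsch, C. and Pauly, M. (2015). Testing equality of spectral densities using randomization techniques. \textit{Bernoulli} 21, 697--739.

Nadin, I., Krivobokova, T. and Enikeeva, F. (2026). Nonparametric two sample test of spectral densities. arXiv:2602.10774.

Nourdin, I. and Peccati, G. (2012). \textit{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Preu{\ss}, P. and Hildebrandt, T. (2013). Comparing spectral densities of stationary time series with unequal sample sizes. \textit{Statist. Probab. Lett.} 83, 1174--1183. arXiv:1207.5659.

\textit{Two-sample testing with hidden pairing: calibration and detection} (2026). arXiv:2612.23593.

\endgroup
\end{document}
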